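\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adap}{\mathsf{adap}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\rh}{\hat r}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{A Constant Number of Plans Closes the Adaptivity Gap\\ for Two Matroids, but Not for Three}
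\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kidney exchange must choose which uncertain edges to test before it computes a maximum-weight matching. Testing one edge at a time is more effective than ordering all tests at once. Under general probing constraints, Bradac, Singla, and Zuzic showed that this advantage, the \emph{adaptivity gap}, is bounded by a constant and can be as large as $2$. We ask whether ordering a constant factor more tests removes it.

We prove that it does. For every $\eps>0$ there is an $m$, depending only on $\eps$, such that the union of $m$ feasible non-adaptive plans obtains a $1-\eps$ fraction of the value of the best adaptive strategy. This holds for weighted matchings in general graphs and for the weighted intersection of any two matroids, with arbitrary independent weights and arbitrary prefix-closed probing constraints. The plans are independent random walks on the adaptive decision tree.

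We also show that two matroids are the limit. For three partition matroids there is an absolute constant $c>0$ such that no constant number of plans, however chosen, guarantees more than a $1-c$ fraction of the adaptive value.
\end{abstract}

\section{Introduction}

A transplant center has a pool of patient--donor pairs and money for a limited number of compatibility tests. Each test reveals the quality of one potential exchange, and in the end the center carries out the best matching among the tested exchanges. Waiting for each result before choosing the next test makes the best use of the money, but is slow. How much more must the center spend to do equally well with a single batch of tests?

This is an instance of \emph{stochastic probing}~\cite{GN13,GNS16,GNS17}. Elements have independent random weights, a probe reveals one weight, and a constraint lists the allowed sequences of probes. The constraint may be a budget, a route of bounded length, a system of precedences, or any other prefix-closed family. An adaptive strategy is a decision tree. A non-adaptive strategy, which we call a \emph{plan}, is one allowed sequence fixed in advance.

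Most work on this model bounds the ratio between the best tree and the best plan. Bradac, Singla, and Zuzic~\cite{BSZ19} proved that this adaptivity gap is exactly $2$ for monotone submodular objectives, and is $O(k\log k)$ for weighted rank functions of $k$-extendible systems. The case $k=2$ includes matchings and intersections of two matroids. Their lower bound of $2$ uses a single partition matroid, so no improvement in the analysis can promise the center more than half of the adaptive value.

A center would often rather lose money than transplants. Under a general constraint, the natural meaning of spending $m$ times more is to probe the union of $m$ plans. This leads to our question:
\begin{quote}
\emph{For which objectives does a constant number of plans recover almost all of the adaptive value, whatever the probing constraint?}
\end{quote}
A constant adaptivity gap does not answer it. After a first plan has been probed, the best second plan depends on the outcomes of the first, and we are not allowed to look at them.

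\subsection{Overview of Results}

Given a decision tree $\T$, let $\alg_m(\T,f)$ be the expected value of simulating $\T$ on $m$ independent imaginary inputs and then probing everything these simulations probed. Let $\adap(\T,f)$ be the expected value of $\T$ itself. Our main result is proved in \S\ref{sec:reduce}--\S\ref{sec:two}.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an integer $m=m(\eps)$ with the following property. If $f$ is the maximum weight of a matching in a graph, or of a common independent set of two matroids, then every adaptive strategy $\T$ satisfies
\[ \alg_m(\T,f)\ \ge\ (1-\eps)\cdot\adap(\T,f). \]
\end{theorem}

The number $m$ does not depend on the size of the instance, the weights, the probabilities, or the constraint. In particular, one batch of tests with $m$ times the budget is within $1-\eps$ of the best sequential policy. For matchings the proof gives $m=(1/\eps)^{O(1/\eps)}$, and $m=\mathrm{poly}(1/\eps)$ for $0/1$ weights. For general matroids our bound is much larger, and we have not tried to optimize it. As usual for adaptivity gaps, the theorem is existential: it uses samples from $\T$ and does not say how to find a good $\T$.

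Three matroids also have a constant adaptivity gap, so one might expect the same conclusion for them. In \S\ref{sec:lower} we show that it fails.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for every $m$ there is a Bernoulli instance, with a downward-closed probing constraint and the weighted rank function of an intersection of three partition matroids, in which every union of $m$ plans has at most $1-c$ times the optimal adaptive value.
\end{theorem}

Thus extra plans close the gap for weighted intersections of $k$ matroids exactly when $k\le 2$. We also observe that Theorem~\ref{thm:main} does not extend to all $2$-extendible systems.

\subsection{Techniques and Challenges}

Call an element heavy if the adaptive solution often uses it when it is active, and light otherwise. A few random walks find nearly all heavy elements. They miss the particular light elements that the adaptive strategy selects, and offer unrelated ones instead. The difficulty is that the selected light elements were tailored to the outcomes of the heavy ones. We show that tailoring a set to a \emph{product} distribution is worth no more than constantly many untailored samples (Theorem~\ref{thm:decouple}).

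\medskip\noindent\textbf{Matchings:}
Following Behnezhad, Derakhshan, and Hajiaghayi~\cite{BDH20}, we match the heavy edges so that the free vertices are weakly correlated, and fill these vertices fractionally with light edges. Two features of our setting need care: the edges within one walk can be arbitrarily correlated, and no bound may depend on the probabilities.

\medskip\noindent\textbf{Two Matroids:}
Here there are no vertices to decorrelate, and we need a different argument. We interpolate between samples that know almost all heavy outcomes and samples that know none. Forgetting an $\eta$ fraction of the outcomes turns out to cost only $O(\eta^2)$, provided we take more samples. The reason is that the value is nearly \emph{affine} in a sparse random set of coordinates, so the benefit of tailoring is nearly concave in them. This benefit is non-negative and nearly vanishes at the mean, so it nearly vanishes at the true outcome too.

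To obtain affinity we add a few elements with random weights. This is in the spirit of the perturbations used to break correlations in statistical inference~\cite{Mon08}. To show that the benefit vanishes at the mean we regularize the dual, and use the principle that stable solutions generalize~\cite{BE02}. Small probabilities are handled separately, by approximating all marginal values with a bounded number of flats.

\medskip\noindent\textbf{Three Matroids:}
A third matroid lets us encode a dictatorship test. This creates many mutually incompatible near-optimal solutions, and two plans help each other only if they aim at the same one. Our constraint ensures that two plans that ever make different choices never again aim at the same solution.

\subsection{Further Related Work}

The single random walk is due to Gupta, Nagarajan, and Singla~\cite{GNS16}. Polylogarithmic upper and lower bounds on the gap for subadditive objectives appear in~\cite{LLZ25,RS26}.

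The closest $(1-\eps)$ guarantees concern \emph{stochastic matching with few queries}~\cite{BDH+15}. There, every edge exists with probability at least $p$, and a low-degree subgraph is compared with the omniscient optimum. Ratio $1-\eps$ was obtained in~\cite{BDH20,BD20}, and the degree was later reduced~\cite{ABGR24,Beh26}, most recently to $O_\eps(1/p)$ for weighted graphs~\cite{Set26}. For two matroids, Dughmi, Kalayci, and Patel~\cite{DKP22} obtain ratio $3/7-\eps$ with degree $O_\eps(1/p)$. These results limit only the number of queries, and must pay a factor $1/p$. We compare with an arbitrary adaptive strategy, pay a factor independent of $p$, and must use whole plans of an arbitrary constraint.

\section{Stochastic Probing with Several Plans}\label{sec:model}

Let $V$ be a finite universe and $\calF\subseteq 2^V$ a downward-closed family. Until \S\ref{sec:lower}, $\calF$ consists of the matchings of a multigraph or the common independent sets of two matroids. We discard elements that lie in no member of $\calF$. Each $e\in V$ has an independent, finitely supported weight $X_e\ge0$, and a probed set $S$ is worth
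\[ f(S;X)=\max\Big\{\sum_{e\in M}X_e : M\subseteq S,\ M\in\calF\Big\}. \]
This is the multi-value model of~\cite{BSZ19} when the type of an element is its weight. In a \emph{Bernoulli} instance, $e$ is \emph{active} with probability $p_e$ and then has weight $w_e$; otherwise it has weight $0$. We then write $f(A)=\max\{w(M):M\subseteq A,\,M\in\calF\}$.

An \emph{adaptive strategy} is a decision tree $\T$ that probes each element at most once on each path. It is feasible if its root-leaf paths belong to a given prefix-closed family, whose members are the \emph{plans}. If $S(X)$ is the set it probes on input $X$, then $\adap(\T,f)=\E f(S(X);X)$.

\begin{defn}[$m$ random walks]
For independent copies $X^1,\dots,X^m$ of $X$, also independent of $X$, let
\[ \alg_m(\T,f)=\E f\big(S(X^1)\cup\dots\cup S(X^m);X\big). \]
\end{defn}

If $\T$ is feasible then, by averaging, some fixed union of $m$ plans is worth at least $\alg_m(\T,f)$. The following weak form of tangency describes how a walk resembles the adaptive run.

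\begin{defn}[Shadow]
Let $B$ and $G$ be jointly distributed sequences of the same fixed length with entries in $V\cup\{\bot\}$. We call $G$ a \emph{shadow} of $B$ if, for every $i$, the entries $B(i)$ and $G(i)$ have the same conditional law given $G(1),\dots,G(i-1)$.
\end{defn}

We identify a sequence with the set of its entries other than $\bot$. Every sequence is its own shadow. Throughout, $\eps$ is small with $1/\eps$ an integer, $O(\cdot)$ hides absolute constants, and $|p|=\sum_e p_e$. We write $H\sim p$ if $H$ contains each $e$ independently with probability $p_e$.

\section{Reducing Random Walks to a Decoupling Inequality}\label{sec:reduce}

In this section we derive Theorem~\ref{thm:main} from the following statement, which we prove in \S\ref{sec:matching} and \S\ref{sec:two}.

\begin{theorem}\label{thm:decouple}
For every $\eps$ there is $\ell=\ell(\eps)$ with the following property. Let all weights lie in $[\eps,1]$, let $H\sim p$, and let $M\in\calF$ be a random set arbitrarily correlated with $H$. Let $B$ list $M\setminus H$ without repetition, and let $G$ be a shadow of $B$. If $G^1,\dots,G^\ell$ are i.i.d.\ copies of $G$ independent of $H$, then
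\[ \E\, w(M)\le(1+O(\eps))\,\E f(H\cup G^1\cup\dots\cup G^\ell)+O(\eps)\,n, \]
where $n=\E|M|+\E|H|$. For matchings one can take $n=\E|M|$ and $\ell=\eps^{-9}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to obtain ratio $1-O(\eps)$.

\smallskip\noindent\emph{Bernoulli weights.}
Replace $e$ by one parallel copy for each value $v$ of $X_e$. This copy has weight $v$ and is independently active with probability $\Pr[X_e=v]/\Pr[X_e\le v]$. The largest active weight is distributed as $X_e$. Letting the tree probe the copies consecutively preserves both $\adap$ and $\alg_m$. Elements of weight $0$ are never put in a solution.

\smallskip\noindent\emph{Bounded weights.}
We use the standard shifting argument~\cite{GP13,DG26}. Give $e$ the level $\lfloor\log_{1/\eps}w_e\rfloor$. Some residue class of levels modulo $1/\eps$ carries at most an $\eps$ fraction of the expected adaptive solution. Ignore it. The other levels form groups of consecutive levels, each with weight ratio at most $W=(1/\eps)^{1/\eps}$. If $f_j$ is the restriction of $f$ to group $j$, then $\sum_j\adap(\T,f_j)\ge(1-\eps)\adap(\T,f)$.

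For any set $A$, merge the optimal solutions of the groups from heaviest to lightest. Each kept element displaces at most two elements from each lighter group. So a kept element of weight $w$ accounts for a loss of at most $2w(\eps+\eps^2+\cdots)$, and $\sum_jf_j(A)\le(1+O(\eps))f(A)$. The same walks serve every group, so it is enough to treat one group. Scale its weights into $[1/W,1]$.

\smallskip\noindent\emph{Heavy and light elements.}
Let $M$ be the adaptive solution, $r=\E|M|$, and $\gamma=\eps/W$. As $r\le W\cdot\adap(\T,f)$, we can afford additive errors of $O(\gamma)r$. Put $\theta_e=\Pr[e\in M\mid e\text{ active}]$, so that $\sum_ep_e\theta_e=r$. Define
\[ \delta_0=1,\qquad \delta_{j+1}=\min\{\delta_j/2,\ \gamma/\ell(\gamma\delta_j)^2\}. \]
For some $j<1/\gamma$, the elements with $\theta_e\in(\delta_{j+1},\delta_j]$ contribute at most $\gamma r$ to $\E|M|$. Remove them from $M$. Call $e$ \emph{heavy} if $\theta_e>\delta_j$ and \emph{light} if $\theta_e\le\delta_{j+1}$. Let $H$ be the set of active heavy elements. Then $\E|H|\le r/\delta_j$.

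Let $B(i)$ be the $i$th probed element if it is light and lies in $M$, and $\bot$ otherwise. For a node $u$ of $\T$ labeled by a light element $e$, put $q(u)=\Pr[e\in M\mid u\text{ is reached and }e\text{ is active}]$. If $u$ is the $i$th node of the run, use a fresh coin to set $G(i)=e$ with probability $p_eq(u)$. In all other cases set $G(i)=\bot$. Given $u$ and the earlier entries of $G$, both $B(i)$ and $G(i)$ equal $e$ with probability $p_eq(u)$. So $G$ is a shadow of $B$, and Theorem~\ref{thm:decouple} with $\ell=\ell(\gamma\delta_j)$ gives
\begin{equation}\label{eq:afterdecouple}
\adap(\T,f)\le(1+O(\gamma))\,\E f(H\cup G^1\cup\dots\cup G^\ell)+O(\gamma)r .
\end{equation}

\smallskip\noindent\emph{Coupling with the true outcomes.}
Take $m\ge\ell$ walks and generate $G^i$ along the $i$th one. For light $e$, let $q_i=q(u)$ if that walk meets $e$ at node $u$, and $q_i=0$ if it misses $e$. These variables are independent with mean $\theta_e$. Given the walks, light elements belong to $\bigcup_iG^i$ independently, each with probability at most $p_e\sum_iq_i$. We may therefore couple this set with the true outcomes so that $e$ lies in it without being probed and active with probability at most
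\[ p_e\Big(\sum_{i\le\ell}q_i-1\Big)_+\le p_e\sum_{i<i'\le \ell}q_iq_{i'} . \]
The expected number of such elements is at most $\ell^2\sum_{e\text{ light}}p_e\theta_e^2\le\gamma r$.

Each walk meets a heavy $e$ with probability at least $\theta_e$, because the decision to probe $e$ is independent of its outcome. So the expected number of unprobed elements of $H$ is at most $e^{-m\delta_j}r/\delta_j$. This is at most $\gamma r$ once $m$ is large enough for every $j<1/\gamma$. Hence the expectation in~\eqref{eq:afterdecouple} is at most $\alg_m(\T,f)+2\gamma r$, as required.

For matchings no bound on $\E|H|$ is needed. We can then use $\ell=\gamma^{-9}$ and the single threshold $\gamma/\ell^2$, which gives $m=\mathrm{poly}(W/\eps)$.
\end{proof}

\section{Closing the Gap for Matchings}\label{sec:matching}

We first choose the heavy part of the matching in a stable way. Let $D$ be a fixed set of additional edges. For a fractional matching $z(H)$, write $\lambda_v(H)$ for its load at vertex $v$.

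\begin{lemma}\label{lem:stable}
For any random matching $M'\subseteq H\cup D$ there is a point $z(H)$ of the matching polytope of $H\cup D$ such that $\E z(H)=\E\one_{M'}$ and, for every $g\in H$,
\[ \sum_v|\lambda_v(H)-\lambda_v(H-g)|\le2z_g(H). \]
\end{lemma}
\begin{proof}
The achievable vectors $\E\one_{M'}$ form a polytope. Each vertex of it is $\E\one_{M_c(H)}$ for a generic real vector $c$, where $M_c(H)$ is the unique matching in $H\cup D$ of maximum $c$-weight. So we can take $z$ to be a fixed convex combination of the rules $M_c$. Deleting $g\notin M_c(H)$ does not change $M_c(H)$. Deleting $g\in M_c(H)$ changes it, by uniqueness, along a single alternating path or cycle. This changes at most two loads.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decouple} for matchings]
Let $n=\E|M|$, $\tau=\eps^8$, and $\ell=\eps^{-9}$. Suppose $Y$ is a set of edges with a common endpoint, and $N$ counts the entries of $G$ in $Y$. At most one entry of $B$ lies in $Y$, so the shadow property gives
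\begin{equation}\label{eq:second}
\E N=\Pr[B\cap Y\ne\emptyset],\qquad
\E N^2=\E N+2\sum_{j<i}\Pr[G(j)\in Y,\,B(i)\in Y]\le3\,\E N .
\end{equation}

Round the weights down to multiples of $\eps$, losing at most $\eps n$. A \emph{class} consists of all edges with given endpoints and weight. It is \emph{frequent} if $B$ meets it with probability at least $\tau$. Let $D$ contain a new copy of one edge from each frequent class. By~\eqref{eq:second}, $G$ meets each frequent class with probability at least $\tau/3$. So adding $D$ to $H\cup\bigcup_iG^i$ raises the expected value by at most $(n/\tau)e^{-\ell\tau/3}=O(\eps)n$.

Replace the frequent edges of $B$ by their copies in $D$, and let $M'$ consist of these copies and $M\cap H$. Delete all frequent edges from $B$ and $G$. Now let $x_{uv}\le\tau/\eps$ be the probability that $B$ joins $u$ and $v$, and let $x_u=\sum_vx_{uv}$. Take $z$ from Lemma~\ref{lem:stable} and put
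\[ \alpha_v=\frac{1-(1-\eps)\lambda_v}{1-(1-\eps)\E\lambda_v}. \]
Since $\E\lambda_v+x_v\le1$, the denominator is at least $\eps+(1-\eps)x_v$. Also $\E\alpha_v=1$ and $\alpha_v\le1/\eps$. Any matrix with $0\le a_{uv}\le x_{uv}$ has columns of squared norm at most $\tau/\eps$. The Efron--Stein inequality, $\Var h(H)\le\E\sum_{g\in H}(h(H)-h(H-g))^2$, therefore gives
\begin{equation}\label{eq:var}
\sum_u\Var\Big(\sum_va_{uv}\alpha_v\Big)\le\frac{\tau}{\eps}\,\E\sum_{g\in H}\Big(\frac{2z_g}{\eps}\Big)^2\le\frac{4\tau n}{\eps^3}.
\end{equation}

Define $\zeta$ by placing mass $(1-\eps)\alpha_u\alpha_v/\ell$ on each occurrence of an edge $uv$ in $G^1,\dots,G^\ell$. If $a_{uv}$ is the expected weight of $B$ on the pair $uv$, then $\E[w\cdot\zeta]=(1-\eps)\sum_{\{u,v\}}a_{uv}\E[\alpha_u\alpha_v]$. Use Cauchy--Schwarz, \eqref{eq:var}, and $\sum_u\Var\alpha_u\le2n/\eps^2$ to bound the covariances. This gives $\E[w\cdot\zeta]\ge\E\,w(B)-O(\eps)n$.

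Next we trim $\zeta$. Its load at $u$ is $(1-\eps)\alpha_uN_u$, where $N_u=\frac1\ell\sum_i\sum_{uv\in G^i}\alpha_v$ has mean $x_u$. So the load of $(1-\eps)z+\zeta$ at $u$ exceeds $1$ by at most
\[ \eps^{-1}(N_u-x_u-\eps)_+\le\eps^{-2}(N_u-x_u)^2 . \]
Conditioning on $H$ and using~\eqref{eq:second} and~\eqref{eq:var}, we get $\sum_u\Var N_u\le4\tau n/\eps^3+6n/(\eps^2\ell)$. Similarly, the total mass $\zeta_{uv}$ on a pair satisfies
\[ \E(\zeta_{uv}-\eps^2)_+\le\eps^{-2}\,\E\zeta_{uv}^2\le\eps^{-6}(x_{uv}^2+3x_{uv}/\ell). \]
Thus, after removing expected mass $O(\eps)n$ from $\zeta$, all degree constraints hold and all $\zeta_{uv}\le\eps^2$.

An odd set $S$ with $|S|\le1/\eps$ now contains $\zeta$-mass at most $\eps(|S|-1)/2$, so $(1-\eps)z+\zeta$ satisfies its blossom inequality. After scaling by $1-\eps$, the degree constraints imply the blossom inequalities of the larger sets. By Edmonds' theorem~\cite{Sch03}, we have a point of the matching polytope of $H\cup D\cup\bigcup_iG^i$. Its expected weight is at least $\E\,w(M)-O(\eps)n$.
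\end{proof}

\section{Closing the Gap for an Intersection of Two Matroids}\label{sec:two}

Let $\calF$ be the intersection of loopless matroids $\calM_1$ and $\calM_2$. For a vector of capacities $c\ge0$, define
\[ F(c)=\max\{w\cdot z: z\in\mathrm{conv}(\calF),\ z\le c\}. \]
This function is concave and monotone, $F(\one_A)=f(A)$, and raising a capacity beyond $1$ has no effect.

The proof consists of three lemmas. The first handles probabilities on a grid, and the second moves to the grid. The third replaces correlated samples by independent shadows; it allows weights anywhere in $[0,1]$.

\begin{lemma}\label{lem:grid}
For every $\eps$ and $t$ there is $k$ with the following property. Let $H\sim p$, where all $p_e$ are multiples of $1/t$. Let $B$ be any random set jointly distributed with $H$, and let $B_1,\dots,B_k$ be i.i.d.\ copies of $B$ independent of $H$. Then
\[ \E f(H\cup B)\le(1+O(\eps))\,\E f(H\cup B_1\cup\dots\cup B_k)+O(\eps)(|p|+\E|B|). \]
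\end{lemma}

\begin{lemma}\label{lem:round}
For every $\eps$ there is $t$ with the following property. Let the weights lie in $[\eps,1]$, let $\hat p_e=\mathrm{Bin}(t,p_e)/t$ independently, and let $Q$ be any random set, possibly dependent on $\hat p$. Given $(\hat p,Q)$, draw $\hat H\sim\hat p$ and $H'\sim p$. Then
\[ \E f(Q\cup\hat H)\le(1+O(\eps))\,\E f(Q\cup H')+O(\eps)|p| . \]
\end{lemma}

\begin{lemma}\label{lem:copies}
For every $\delta\in(0,1)$ and $k$ there is $\ell$ with the following property. Let $G$ be a shadow of $B$, and let $G^1,\dots,G^\ell$ be i.i.d.\ copies of $G$. Let $Q=B_1\cup\dots\cup B_k$, where each $B_i$ is distributed as $B$, and the $B_i$ are arbitrarily correlated with each other but jointly independent of the $G^i$. For a fixed $c$, put $c_j=c+\sum_{i\le j}\one_{G^i}$. If $j$ is independent and uniform in $\{0,\dots,\ell-1\}$, then
\[ \E F(c_j+\one_Q)\le\E F(c_j)+\delta\,\big(\E|B|+\E F(c_\ell)\big). \]
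\end{lemma}

We first combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:decouple} for two matroids]
Take $t$ from Lemma~\ref{lem:round}. Generate $H$ by drawing $\hat p$ and then $H\sim\hat p$, and generate $B$ from its conditional law given $H$. The pair $(H,B)$ has its original law, and $w(M)\le f(H\cup B)$. Apply Lemma~\ref{lem:grid} conditionally on $\hat p$. This replaces $B$ by a union $Q$ of $k$ sets, each distributed as $B$, with $Q$ independent of $H$ given $\hat p$. Lemma~\ref{lem:round} then replaces $H$ by a set $H'\sim p$ independent of $Q$. Finally, condition on $H'$ and apply Lemma~\ref{lem:copies} with $c=\one_{H'}$ and $\delta=\eps$.
\end{proof}

Give each element $e$ a left \emph{port} $e^1$ in $\calM_1$ and a right port $e^2$ in $\calM_2$. Rank, span, and flats refer to the direct sum $\calM_1\oplus\calM_2$ on the ports. For a non-negative function $y$ on ports, let $\rh(y)=\int_0^\infty\rk\{y\ge s\}\,ds$. This is the maximum $y$-weight of an independent set of ports. It is convex and satisfies $\rh(y\vee y')+\rh(y\wedge y')\le\rh(y)+\rh(y')$. Edmonds' matroid intersection theorem and LP duality~\cite{Sch03} give
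\begin{equation}\label{eq:dual}
F(c)=\min_{y\ge0}\ \Big\{\rh(y)+\sum_ec_e\big(w_e-y(e^1)-y(e^2)\big)_+\Big\}.
\end{equation}
We may cap $y$ at the largest weight. An infinite capacity $c_e$ stands for the constraint $y(e^1)+y(e^2)\ge w_e$.

\subsection{Replacing Correlated Samples by Independent Shadows}

An arbitrary optimal dual for $G^1,\dots,G^j$ need not come close to covering a fresh sample. We show that a regularized one does, after a correction of small rank.

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
Let $D_j(y)$ be the objective in~\eqref{eq:dual} for $c_j$, with infinite capacities on $G^1\cup\dots\cup G^j$. Put $\beta=\delta/2$ and $v=\E F(c_\ell)$. Let $y_j$, chosen as a function of $G^1,\dots,G^j$, attain
\[ \Psi_j=\min_{0\le y\le1}\ \{D_j(y)+\beta\,\rh(y^2)\}. \]
The $\Psi_j$ are nondecreasing, and $F(c_j)\le\Psi_j\le(1+\beta)F(c_j)$.

\smallskip\noindent\emph{Stability.}
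Write $y=y_j$, $y'=y_{j+1}$, $\bar y=(y+y')/2$, $d=|y-y'|/2$, and $h=y\vee y'$. Put
\[ \Delta=\tfrac12\rh(y^2)+\tfrac12\rh(y'^2)-\rh(\bar y^2). \]
Evaluating the $j$th objective at $\bar y$ gives $\Psi_j\le\frac12(\Psi_j+\Psi_{j+1})-\beta\Delta$. Since $j$ is uniform, $\E\Delta\le v/(\beta\ell)$.

Let $L$ be a basis of ports of maximum $\bar y^2$-weight. Submodularity of $\rh$ and the identity $\bar y^2=\frac12h^2+\frac12(y\wedge y')^2-d^2$ give
\[ \Delta\ge\tfrac12\big(\rh(h^2)-h^2(L)\big)+d^2(L). \]
Since $h^2-(y\wedge y')^2=4\bar yd$, it follows that
\[ \Gamma:=\rh(h^2)-\rh(y^2)\le2\Delta+4\sum_{a\in L}\bar y(a)d(a)\le2\Delta+4\sqrt{\Delta\cdot\rh(\bar y^2)} . \]
As $\rh(\bar y^2)\le2F(c_\ell)$, Cauchy--Schwarz gives $\E\Gamma=O(v/\sqrt{\beta\ell})$ for $\ell\ge1/\beta$.

\smallskip\noindent\emph{Correcting the dual.}
For a set $Z$ of ports, let $y^Z(a)$ be the largest $s\in[0,1]$ with $a\in\spn(\{y\ge s\}\cup Z)$. Then $y^Z\ge y$, the function $y^Z$ grows with $Z$, and $\rh(y^Z)\le\rh(y)+|Z|$. Put $\kappa=\delta/(2k)$. Starting from $Z=\emptyset$, scan a copy of $G$ in order. Call an element $e$ \emph{bad} if currently $w_e>y^Z(e^1)+y^Z(e^2)+2\kappa$. Whenever the scanned entry is bad, add both its ports to $Z$. Let $N$ count the bad entries.

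Suppose the scanned copy is $G^{j+1}$. Since $y'$ covers it, every bad entry has a port $a$ with $y'(a)>y^Z(a)+\kappa$. For all $s\in(y^Z(a),y'(a)]$, this port lies in $\{h\ge s\}$ and is not spanned by $\{y\ge s\}$ together with the earlier ports of $Z$. Therefore
\[ \Gamma=\int_0^12s\,\big(\rk\{h\ge s\}-\rk\{y\ge s\}\big)\,ds\ge\kappa^2N . \]
Because $G^{j+1}$ is independent of $y$, the bound $\E N\le\E\Gamma/\kappa^2$ holds for every copy of $G$ independent of $y$.

Extend each $B_i$ to a copy of the pair $(B,G)$, independently of $y$, and scan its shadow. By the shadow property, the expected number of entries of $B_i$ that are bad at their own time is also $\E N$. Let $Z$ be the union of the $k$ final sets. Using $y^Z$ in~\eqref{eq:dual} gives
\[ \E F(c_j+\one_Q)\le(1+\beta)\,\E F(c_j)+k\big(3\,\E N+2\kappa\,\E|B|\big). \]
For large $\ell$ we have $3k\,\E N\le\delta v/2$, which proves the lemma.
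\end{proof}

\subsection{Making Interactions Sparse}

Fix a set $K$ of elements. For an independent set $P$ of fresh parallel copies of ports, let $\cost_K(P)$ be the decrease in $f(K)$ when we require the ports of the solution to be independent together with $P$. With weights at most $1$, a single port costs at most $1$. The marginal value of an element is
\[ \gain_K(e)=f(K+e)-f(K)=\big(w_e-\cost_K(e^1,e^2)\big)_+ . \]
For a left port $a$ and a right port $b$, define their \emph{interaction}
\[ J_K(a,b)=\cost_K(a)+\cost_K(b)-\cost_K(a,b). \]
We omit $K$ when it is clear. Let $I$ be an optimal solution in $K$, and write $\spn I$ for the span of its ports.

\begin{claim}\label{cl:cost}
Let $a$ be a left port and $b$ a right port.
\begin{enumerate}
\item[(a)] If a set $U$ of left ports spans $a$, then $\cost(a,b)\ge\min_{i\in U}\cost(i,b)$ and $\cost(a)\ge\min_{i\in U}\cost(i)$. The same holds on the right.
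\item[(b)] $J(a,b)\ge0$.
\item[(c)] If $a\in\spn I$ and $i$ is a port of $I$ in the fundamental circuit of $a$, then $\cost(a,b)\le\cost(i,b)$.
\end{enumerate}
\end{claim}
\begin{proof}
A solution that does not span $a$ fails to span some $i\in U$. This gives (a).

Consider the optimal duals $y$ in~\eqref{eq:dual} with infinite capacities on $K$ and zero elsewhere. Weak duality gives $y(P)\le\cost(P)$. Some such $y$ attains equality for $P=\{a,b\}$. To see this, add an element $g$ with ports $a,b$, weight $2$, and capacity $\frac12$. The optimum becomes $\frac12f(K)+\frac12f(K+g)$. Its dual objective is the average of $\rh(y)\ge f(K)$ and $\rh(y)+(2-y(a)-y(b))_+\ge f(K+g)$. So a minimizer makes both inequalities tight, and has $y(a)+y(b)=\cost(a,b)$. This gives (b). The ports of $I$ form an independent set of maximum $y$-weight, so $y(a)\le y(i)$. This gives (c).
\end{proof}

Encode $P$ by the vector $x$ that is $+1$ on its left ports and $-1$ on its right ports. Put $\varphi(x)=f(K)-\cost(P)$, and $\varphi=-\infty$ on other vectors. Let $\chi_i$ be the $i$th unit vector, with $\chi_0=0$.

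\begin{fact}\label{fact:exchange}
The function $\varphi$ is M$^\natural$-concave. That is, if $\varphi(x)$ and $\varphi(x')$ are finite and $x_i>x'_i$, then for $j=0$ or for some $j$ with $x_j<x'_j$,
\[ \varphi(x)+\varphi(x')\le\varphi(x-\chi_i+\chi_j)+\varphi(x'+\chi_i-\chi_j). \]
\end{fact}

Indeed, a linear function on the independent sets of a matroid is M$^\natural$-concave, and this class is closed under reflection, convolution, and restriction~\cite[Chapter~6]{Mur03}. To obtain $\varphi$, convolve $w$ on $\calM_1$ with the reflection of the zero function on $\calM_2$, and set the coordinates of $K$ to zero.

\begin{claim}\label{cl:pairs}
If $c\ge0$ has support $R$, then
\[ F(\one_K+c)\le f(K)+\sum_{e\in R}c_e\gain_K(e)+\sum_{e\ne g\in R}J_K(e^1,g^2). \]
\end{claim}
\begin{proof}
Let $M\subseteq K\cup R$ be in $\calF$, and let $P$ be the ports of $M\setminus K$. Then $w(M)\le f(K)+w(M\setminus K)-\cost(P)$. Repeated exchanges with the zero vector partition $P$ into single ports and left-right pairs whose costs sum to at most $\cost(P)$. An element whose ports are paired with each other contributes at most $\gain(e)$. Any other element contributes $w_e-\cost(e^1)-\cost(e^2)\le\gain(e)$, by Claim~\ref{cl:cost}(b), and each pair joining different elements adds its interaction. Now average over a decomposition of the fractional optimum into such sets $M$.
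\end{proof}

A \emph{pin} at $e$ is a new element that is parallel to $e$ in $\calM_2$ and is a coloop in $\calM_1$. Let $\Pi$ contain, independently for each $e$, a Poisson number of pins at $e$ with mean $\eps p_e$. Their weights are independent and uniform in $[0,1]$. Adding $\Pi$ raises any expected value by at most $\eps|p|$. Define
\[ \calJ(K)=\sum_{e,g}p_ep_g\,J_K(e^1,g^2). \]

\begin{claim}\label{cl:pins}
If $K_0$ is independent of $\Pi$, then $\E\,\calJ(K_0\cup\Pi)\le|p|/\eps$.
\end{claim}
\begin{proof}
Fix $K_0$ and a left port $a$, and let $K=K_0\cup\Pi$. Almost surely the optimum uses a unique set of pins, both with and without $a$ reserved. Apply Fact~\ref{fact:exchange} to $K_0$ at the coordinate $a$, treating the pins as further reserved ports and adding their weights. The two exchanged vectors are again optimal. By uniqueness, the two sets of pins differ in at most one pin.

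Consider a pin $\pi$ at $g$, and let $K'=K-\pi$. Without $a$, it is used when its weight exceeds $\cost_{K'}(g^2)$. With $a$ reserved, it is used when its weight exceeds $\cost_{K'}(a,g^2)-\cost_{K'}(a)$. These thresholds lie in $[0,1]$ and differ by $J_{K'}(a,g^2)$. By the Mecke formula for Poisson processes, the expected number of pins that change status is $\eps\sum_gp_g\,\E J_K(a,g^2)$. So this quantity is at most $1$. Sum over $a=e^1$ with weights $p_e$.
\end{proof}

\subsection{Forgetting the Outcomes Gradually}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $n=|p|+\E|B|$. Draw $\xi_e$ uniformly from $\{0,\dots,t-1\}$, and let $e\in H$ when $\xi_e<tp_e$. Independently, draw the pins $\Pi$ and a uniform \emph{time} in $[0,1]$ for each element. Let $H_\sigma$ be the part of $H$ with times at most $\sigma$. The \emph{advice} at time $\rho$ consists of the elements with times at most $\rho$ and their values $\xi_e$. Define
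\[ \Phi(\rho,\sigma,k)=\E f(\Pi\cup H_\sigma\cup B_1\cup\dots\cup B_k), \]
where the $B_i$ are drawn with fresh randomness from the law of $B$ given the advice at time $\rho$. Let $\Phi(\rho,k)$ be the average over $\sigma\in[1-2\eps,1-\eps]$.

At time $\rho$, the pair $(H_\rho,B_1)$ is distributed as $(H_\rho,B)$. Hence $\Phi(1-2\eps,1)\ge\E f(H\cup B)-2\eps n$. At the other end, $\Phi(0,k)$ exceeds the expectation on the right side of the lemma by at most $\eps n$. Choose $\eta\le\eps^4/t^3$ such that $(1-2\eps)/\eta$ is an integer. We show that for every $k$ there is an $\ell$, depending only on $k,\eps,t$, such that
\begin{equation}\label{eq:step}
\Phi(\rho+\eta,k)\le(1+\eps\eta)\,\Phi(\rho,\ell)+O(\eps\eta)\,n\qquad\text{whenever }\rho+\eta\le1-2\eps .
\end{equation}
Iterating~\eqref{eq:step} at most $1/\eta$ times proves the lemma.

Take $\ell$ from Lemma~\ref{lem:copies} with $\delta=\eps\eta/t$, and fix $\sigma$. Let $R$ be the elements with times in $(\rho,\rho+\eta]$. Let $Q$ be the union of $k$ samples given the advice at time $\rho+\eta$. Let $Q_0$ be the union of $j$ samples given the advice at time $\rho$, with $j$ uniform in $\{0,\dots,\ell-1\}$. Put
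\[ K=\Pi\cup(H_\sigma\setminus R)\cup Q_0,\qquad u(\sigma)=\E f(\Pi\cup H_\sigma\cup Q_0)\le\Phi(\rho,\sigma,\ell). \]

\smallskip\noindent\emph{Passing to the mean.}
For $0\le s<t$, let $Z_s=\{e\in R:(\xi_e+s)\bmod t<tp_e\}$. Then $Z_0=H\cap R$, and $\E f(K\cup Z_s)=u(\sigma)$ for every $s$. The average of the vectors $\one_{Z_s}$ is $p_R$, the restriction of $p$ to $R$. Each difference $f(K\cup Z_s\cup Q)-f(K\cup Z_s)$ is non-negative, so the one with $s=0$ is at most their sum. By concavity of $F$,
\begin{equation}\label{eq:concave}
\Phi(\rho+\eta,\sigma,k)\le u(\sigma)+t\,\big(\E F(\one_K+p_R+\one_Q)-u(\sigma)\big).
\end{equation}

\smallskip\noindent\emph{Removing $Q$.}
Condition on the times, the pins, and all $\xi_e$ with $e\notin R$. This fixes $p_R$ and $\Pi\cup(H_\sigma\setminus R)$. The values on $R$ remain uniform, so each sample in $Q$ has the law of $B$ given the advice at time $\rho$. These samples are correlated with each other but independent of $Q_0$. Lemma~\ref{lem:copies}, with $B$ as its own shadow, gives
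\begin{equation}\label{eq:removeQ}
\E F(\one_K+p_R+\one_Q)\le\E F(\one_K+p_R)+\delta\,\big(2n+\Phi(\rho,\sigma,\ell)\big).
\end{equation}

\smallskip\noindent\emph{The value is nearly affine.}
By symmetry among the times after $\rho$, we have $\E f(K)=u(\sigma-\eta)$. Condition on $K$ and on which elements have times in $[0,\rho]\cup(\rho+\eta,\sigma]$. Every other element lies in $R$ independently with probability $\eta/(1-\sigma+\eta)\le\eta/\eps$. In the process defining $u$ at time $\sigma-\eta$, such an element arrives at rate $1/(1-\sigma+\eta)$ and is active with probability $p_e$. Hence
\[ \E\sum_{e\in R}p_e\gain_K(e)=\eta\,u'(\sigma-\eta),\qquad 0\le u'\le n . \]
Every nonzero $p_e$ is at least $1/t$, so Claims~\ref{cl:pairs} and~\ref{cl:pins} give
\[ \E F(\one_K+p_R)-u(\sigma)\le\int_0^\eta\big(u'(\sigma-\eta)-u'(\sigma-\eta+x)\big)\,dx+t^2\,\frac{\eta^2}{\eps^2}\cdot\frac n\eps . \]
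When we average over $\sigma$, the integral cancels except at the ends of the interval, and contributes at most $\eta^2n/\eps$. So the averaged right side is at most $2t^2\eta^2n/\eps^3\le2\eps\eta n/t$. Together with~\eqref{eq:concave} and~\eqref{eq:removeQ}, this proves~\eqref{eq:step}.
\end{proof}

\subsection{Handling Small Probabilities}

The set $Q$ in Lemma~\ref{lem:round} may be tailored to $\hat p$, so we need a bound that holds for all $Q$ at once. We obtain it from a short description of the marginal values.

\begin{claim}\label{cl:flats}
For every $\delta>0$ there are an integer $d$ and a fixed rule with the following property. Given flats $U_1,\dots,U_d$, the rule computes a number $h(e)\in[0,1]$ from $w_e$ and the memberships of $e^1$ and $e^2$ in these flats. For every $K$ with optimal solution $I$, there are flats of rank at most $2|I|$ for which $h\ge\gain_K$ and
\[ \sum_ep_e\big(h(e)-\gain_K(e)\big)\le\delta\,\big(|p|+|I|+\calJ(K)\big). \]
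\end{claim}
\begin{proof}
Let $\kappa\le\delta/6$ with $1/\kappa$ an integer. For each multiple $s$ of $\kappa$ in $(2\kappa,1]$ we construct a bounded number of membership tests. Passing any of them will certify $\cost(e^1,e^2)\ge s-2\kappa$, and most elements of $Y_s=\{e:\cost(e^1,e^2)\ge s\}$ will pass one. The rule subtracts from $w_e$ the largest certified cost, or $0$ if there is none, and takes the positive part. Then $h\ge\gain$. Also $h(e)\le\gain(e)+3\kappa$, unless $e$ lies in some $Y_s$ and passes no test for $s$.

Ports outside $\spn I$ have cost $0$. By Claim~\ref{cl:cost}(a), the ports of cost at least $s$ form a flat, which lies in $\spn I$. The first test asks whether either port of $e$ is in this flat. By Claim~\ref{cl:cost}(b), it accepts every $e\in Y_s$ that has a port outside $\spn I$.

Split the rest of $Y_s$ into classes according to $\lfloor\cost(e^1)/\kappa\rfloor$, and consider one class. Let $C(e)$ be the ports of $I$ in the fundamental circuit of $e^1$. Let $D(e)$ be the left ports $i$ of $I$ with $\cost(i,e^2)<s-2\kappa$. By Claim~\ref{cl:cost}(c), $C(e)\cap D(e)=\emptyset$. Call an ordered pair $(e,g)$ in the class a \emph{conflict} if $C(e)\cap D(g)\ne\emptyset$. In that case $\cost(e^1,g^2)<s-2\kappa$, whereas
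\[ \cost(e^1)+\cost(g^2)\ge\cost(g^1)+\cost(g^2)-\kappa\ge s-\kappa . \]
So every conflict has $J(e^1,g^2)>\kappa$.

Discard each element whose conflicts, in either direction, have total $p$-mass above $\Lambda$. The discarded mass is at most $2\calJ(K)/(\kappa\Lambda)$. Call a port \emph{contested} if it lies in $C(e)\cap D(g)$ for some remaining $e,g$. For a contested port $i$, the remaining elements with $i\in C(e)$ all conflict with a common remaining element, so their mass is at most $\Lambda$. The same holds for those with $i\in D(e)$. Hence, apart from mass $2\Lambda|I|/\Lambda'$, every remaining $e$ has at most $\Lambda'$ contested ports in $C(e)\cup D(e)$.

Form a random set $U$ of left ports of $I$. Include each contested port with probability $\frac12$, independently. Include an uncontested port if it lies in $C(e)$ for some remaining $e$. Test whether both ports of an element lie in
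\[ \spn U\ \cup\ \{\text{right ports }b\in\spn I:\ \cost(i,b)\ge s-2\kappa\text{ for all }i\in U\}. \]
By Claim~\ref{cl:cost}(a), this set is a flat, and the test certifies cost at least $s-2\kappa$. An element $e$ of the class passes if $C(e)\subseteq U$ and $D(e)\cap U=\emptyset$. For a remaining element with at most $\Lambda'$ contested ports, this has probability at least $2^{-\Lambda'}$. So some $\Lambda''$ such tests miss at most a $(1-2^{-\Lambda'})^{\Lambda''}$ fraction of the mass of these elements.

There are $O(\kappa^{-2})$ choices of $s$ and class. Choosing $\Lambda$, then $\Lambda'$, and then $\Lambda''$ large in terms of $\delta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Apply Claim~\ref{cl:flats} with $\delta=\eps^2$. We first show that, for $t$ large in terms of $\eps$,
\begin{equation}\label{eq:uniform}
\E\sup_{U_1,\dots,U_d}\Big[\sum_e(\hat p_e-p_e)h(e)-\frac\delta d\sum_j\rk U_j\Big]\le\delta|p| .
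\end{equation}
Write each $t\hat p_e$ as a sum of $t$ Bernoulli trials. List the elements of the successful trials as $e_1,\dots,e_N$, so that $\E N=t|p|$. Let $\lambda=\delta t/(2d)$. By symmetrization with independent uniform signs $\varsigma_i$, the left side of~\eqref{eq:uniform} is at most
\[ \frac2t\,\E\sup\Big[\sum_{i\le N}\varsigma_ih(e_i)-\lambda\sum_j\rk U_j\Big]. \]
Fix the list. It has at most $2N$ ports, and the trace of $U_j$ on them is determined by a subset of at most $\rk U_j$ of them. Summing over $d$-tuples of subsets, we get for every $\beta>0$
\[ \E_\varsigma\exp\big(\beta\sup[\,\cdot\,]\big)\le e^{\beta^2N/2}\,(1+e^{-\beta\lambda})^{2Nd}. \]
So the expected supremum is at most $N(\beta/2+2de^{-\beta\lambda}/\beta)$. With $\beta=t^{-1/2}$ the factor multiplying $N$ tends to $0$, which proves~\eqref{eq:uniform}.

Now interpolate. Given $(\hat p,Q)$, draw $H^x\sim x\hat p+(1-x)p$ for $x\in[0,1]$. Let $K=Q\cup H^x\cup\Pi$, where $\Pi$ is an independent set of pins with means $\eps p_e$. The effect of switching $e$ on in $H^x$ equals $\gain_K(e)$ whenever $e\notin H^x$. Therefore
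\[ \frac{d}{dx}\E f(K)\le\E\sum_e(\hat p_e-p_e)\gain_K(e)+\sum_e\E\big[|\hat p_e-p_e|\,(\hat p_e+p_e)\big]. \]
By Cauchy--Schwarz the last sum is at most $2|p|/\sqrt t$, which we may assume is at most $\delta|p|$. For the function $h$ that Claim~\ref{cl:flats} assigns to $K$,
\[ \sum_e(\hat p_e-p_e)\gain_K(e)\le\sum_e(\hat p_e-p_e)h(e)+\sum_ep_e\big(h(e)-\gain_K(e)\big). \]
By~\eqref{eq:uniform}, the derivative is therefore at most $O(\delta)\big(|p|+\E|I|+\E\calJ(K)\big)$. Claim~\ref{cl:pins} gives $\E\calJ(K)\le|p|/\eps$. Elements of $Q$ weigh at least $\eps$, so $\E|I|\le\E f(Q)/\eps+2|p|$. The derivative is thus at most $O(\eps)(|p|+\E f(Q))$. Integrating over $x$ and removing the pins completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Lower Bound for an Intersection of Three Matroids}

We prove Theorem~\ref{thm:lower} using matchings in a hypergraph with vertex parts $P_1,P_2,P_3$, where each element has at most one vertex in each part. These matchings are the common independent sets of three partition matroids.

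A \emph{test} is a random triple of points of $\{0,1\}^N$ whose coordinates are independent and uniform over the six non-constant patterns. A function $\phi:\{0,1\}^N\to\{0,1\}$ \emph{fails} the test if it is constant on the triple. The dictators $\phi(x)=x_z$ never fail. We use the following converse, due to Kalai and to Friedgut, Kalai, and Naor.

\begin{fact}[{\cite{Kal02,FKN02}; see \cite[\S2.5]{OD14}}]\label{fact:fkn}
There is an absolute constant $C$ such that a function failing with probability $\delta$ differs from a dictator or a negated dictator on at most a $C\delta$ fraction of the points.
\end{fact}

\paragraph{One block:}
Let $n=2^N$, and let $D$ be an absolute constant with $D\big(\frac1{16C}-D^{-1/2}\big)\ge1$. Sample $Dn$ tests, and let $d_x$ be one plus the number of occurrences of the point $x$ in them. By Hoeffding's inequality, a union bound over the $2^n$ functions, and Markov's inequality, we can fix a sample with two properties. Every function fails at least its expected fraction of the tests minus $D^{-1/2}$, and $\sum_xd_x^2=O(n)$. In particular, a function at distance more than $n/16$ from all dictators and their negations fails at least $n$ tests.

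The block has three kinds of elements. The first two are always active, and follow the classical reduction to three-dimensional matching~\cite{GJ79}.
\begin{itemize}
\item \emph{Wheels.} Each point $x$ has a cycle of length $2d_x$ whose edges are labeled $0$ and $1$ alternately. Each edge has weight $2d_x$ and a third vertex of its own, called a $0$-tip or a $1$-tip according to the label. If $x$ has even parity, the cycle alternates between $P_1$ and $P_2$, and the tips lie in $P_3$. If $x$ has odd parity, swap $P_2$ and $P_3$. Assign one tip of each label to each occurrence of $x$. The last two tips are its \emph{reward tips}.
\item \emph{Checks.} For each test and each $b\in\{0,1\}$, add a vertex in $P_1$. Join it by elements of weight $1$ to the $b$-tips of the three occurrences.
\item \emph{Rewards.} Consider a cube edge $xx'$ in direction $z$, with $x_z=0$. Join the reward $0$-tip of $x$ to the reward $1$-tip of $x'$ by two parallel elements of weight $1$. The \emph{risky} one is active with probability $\frac12$, and the \emph{safe} one always.
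\end{itemize}

We always allow all wheels and checks to be probed. If a matching uses fewer than $d_x$ edges of a wheel, we can switch that wheel to a perfect matching. This gains at least $2d_x$ and displaces at most $2d_x$ elements of weight $1$. So some optimal matching is perfect on every wheel. It defines a function $\phi$, where $\phi(x)$ is the label of the tips that the wheel of $x$ leaves free. Its value is
\[ v_0-\#\{\text{tests failed by }\phi\}+\#\{\text{rewards used}\},\qquad v_0=\sum_x2d_x^2+2Dn=O(n). \]

Each point supports at most one reward, so the value is at most $v_0+n/2$. Let $a_z$ count the cube edges in direction $z$ that have a probed active reward. The dictator $x_z$ achieves $v_0+a_z$. Conversely,
\begin{equation}\label{eq:block}
\text{value of the block}\ \le\ v_0+\max_za_z+n/16 .
\end{equation}
Indeed, if $\phi$ fails at least $n$ tests, the value is below $v_0$. Otherwise $\phi$ differs from some $x_z$ or $1-x_z$ on at most $n/16$ points. A used reward needs different values of $\phi$ at its ends. So every used reward in a direction other than $z$ occupies one of those points.

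\paragraph{Example:}
Take $2m$ disjoint blocks, with parameters $N_i$ and $n_i=2^{N_i}$, and divide the weights in block $i$ by $n_i$. A maximal plan makes choices $c_1,\dots,c_{2m}$. Its direction $z_i$ in block $i$ is a fixed \emph{injective} function of $(c_1,\dots,c_{i-1})$, and $c_i$ is a set of $n_i/4$ of the $n_i/2$ cube edges in that direction. The plan probes all wheels and checks, all risky rewards in the directions $z_i$, and the safe rewards on the sets $c_i$. All subsets of these sets are feasible. We choose the $N_i$ successively, large enough for the injections to exist and for $\sqrt{n_i}\ge64(m+1)$.

\paragraph{Analysis:}
The adaptive strategy probes the risky rewards in direction $z_i$, and then chooses $c_i$ to cover as many failures as possible. The number of failures is $\mathrm{Bin}(n_i/2,\frac12)$, so $\E a_{z_i}\ge n_i/2-\sqrt{n_i}$. Let $v^*=O(m)$ be the sum over the blocks of the scaled upper bounds $(v_0+n/2)/n$. The adaptive value is at least $v^*-\sum_in_i^{-1/2}\ge v^*-\frac1{32}$.

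Now fix $m$ plans, which we may take to be maximal. The number of distinct prefixes $(c_1,\dots,c_i)$ among them starts at $1$, never decreases, and never exceeds $m$. So in at least $m+1$ blocks it does not increase. In such a block, plans with the same direction have the same earlier choices, and hence the same $c_i$. Each of the at most $m$ probed directions therefore has $a_z=n_i/4+\mathrm{Bin}(n_i/4,\frac12)$, and $\E\max_za_z\le3n_i/8+m\sqrt{n_i}$.

By~\eqref{eq:block}, the expected scaled value of such a block falls short of its upper bound by at least $\frac1{16}-\frac1{64}$. The union of the plans is thus worth at most $v^*-\frac3{64}(m+1)$. This is at least $m/32$ below the adaptive value, which is $O(m)$. Theorem~\ref{thm:lower} follows.\qed

\medskip
The weights of different blocks are very far apart. We do not know whether the same lower bound holds for three matroids with $0/1$ weights.

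\subsection{Lower Bound for a $k$-Extendible System}

The tree example of~\cite{BSZ19} already resists extra plans. Its elements are the edges of a complete $b$-ary tree of depth $k$, each active with probability $p$. A set is independent if it lies on one root-leaf path, and a plan probes the edges touching one such path. Following active edges adaptively earns $k(1-(1-p)^b)$.

In a union of $m$ plans, all but one edge of any independent set lie on the $m$ chosen paths. The expected value is therefore at most $1+mkp$. Letting $p\to0$ and $bp\to\infty$, the gap tends to $k$ for every fixed $m$. With $k=2$, this shows that extendibility alone cannot give Theorem~\ref{thm:main}.

\end{document}
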